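\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
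\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pen}{\mathrm{pen}}

\title{A Doubly Exponential Lower Bound for Agnostic Proper Learning\\ of Polynomial Threshold Functions under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of properness in agnostic learning with Gaussian examples. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis showed that for halfspaces a proper learner can qualitatively match polynomial regression, and proposed extending this to polynomial threshold functions (PTFs). We show that the extension fails as the degree grows. Under the randomized Exponential Time Hypothesis, proper agnostic learning of degree-$k$ PTFs takes time $2^{2^{\widetilde\Omega(k)}}$, already in dimension $d\le k$ and for excess error $\eps=1/\poly(k)$. In this regime polynomial regression takes time $2^{\widetilde O(k)}$ and exhaustive search takes time $2^{2^{O(k)}}$. We also prove a lower bound doubly exponential in $(1/\eps)^{\Omega(1)}$ that holds when $k$ is much larger than $1/\eps$ and the hypothesis is allowed degree $(1+\eps)k$.
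\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A degree-$k$ polynomial threshold function (PTF) is a classifier $h(\vec x)=\sign(q(\vec x))$, where $q:\R^d\to\R$ is a polynomial of degree at most $k$. We write $\cC_k$ for this class, so that $\cC_1$ is the class of halfspaces. We are interested in fitting a PTF to Gaussian examples with arbitrary labels.

\begin{definition}[Agnostic Learning of PTFs under Gaussian Marginals]
The learner receives $k$, $\eps$, and independent samples from a distribution $\D$ on $\R^d\times\{\pm1\}$ with $\vec x$-marginal $\normal(\vec 0,\vec I)$. Let $\err(h)=\pr_{(\vec x,y)\sim\D}[h(\vec x)\ne y]$ and $\opt_k=\inf_{h\in\cC_k}\err(h)$. With probability at least $2/3$, the learner must return $h$ with $\err(h)\le\opt_k+\eps$. It is \emph{proper} if $h\in\cC_k$.
\end{definition}

Without the properness requirement, the problem is solved by $L_1$-polynomial regression~\cite{KKMS08} with degree $\widetilde O(k^2/\eps^2)$~\cite{KOS08,Kan11,PSW26}. The running time is polynomial in the number of monomials, and is therefore at most
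\begin{equation}\label{eq:regression}
\min\big\{d^{\widetilde O(k^2/\eps^2)},\ (k/\eps)^{O(d)}\big\}.
\end{equation}
The generic proper learner is exhaustive search. It views a PTF as a halfspace in $r=\binom{d+k}{k}$ features and enumerates the dichotomies of $O(r/\eps^2)$ samples, in time $(r/\eps)^{O(r)}$.

For halfspaces this gap can be closed. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKK21} gave a proper learner with running time $d^{\poly(1/\eps)}$. It uses a regression polynomial to find a subspace of dimension $\poly(1/\eps)$, and searches exhaustively only inside that subspace. They set the goal of matching polynomial regression by proper learners for other geometric classes, and the first class they name is PTFs~\cite[Section 1.2]{DKK21}. Tikhonov and Vasilyan~\cite{TV26} have since improved the halfspace algorithm and extended it to functions of several halfspaces. On the hypercube, an analogous goal has been reached for monotone functions~\cite{LV23}. We consider the case of PTFs:
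\begin{center}
\emph{Can degree-$k$ PTFs be properly agnostically learned in time $d^{\poly(k/\eps)}$?}
\end{center}

\paragraph{Known Lower Bounds.}
Three kinds of hardness results bear on this question, and none answers it. Statistical Query and lattice-based lower bounds~\cite{DKPZ21,Tie23} hold under Gaussian marginals, but they also apply to improper learners and so cannot exceed~\eqref{eq:regression}. The hardness results for PTF hypotheses in~\cite{DOSW11,BGS18} encode the hard instance in the marginal distribution, which here is fixed. The closest result is that of~\cite{DKK24}. Assuming the hardness of Small-Set Expansion, it excludes polynomial-time proper agnostic learners for homogeneous halfspaces and ReLUs under Gaussian marginals, even with queries. This is compatible with running time $d^{\poly(1/\eps)}$.

\paragraph{Relaxing the Degree.}
A lower bound for proper learning might be an artifact of an exact degree constraint, or of an accuracy so high that every unit of degree counts. This leads to a second question:
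\begin{center}
\emph{Does the problem become tractable if $\eps\gg1/k$ and the hypothesis may have degree $(1+\eps)k$?}
\end{center}

\subsection{Our Contributions}

We answer both questions in the negative, assuming the randomized Exponential Time Hypothesis (ETH). Our main result shows that exhaustive search is nearly optimal.

\begin{theorem}[Hardness of Proper Agnostic Learning of PTFs]\label{thm:main}
Assume randomized ETH. There is a constant $c>0$ such that no proper agnostic learner for degree-$k$ PTFs under Gaussian marginals runs in time
\[
2^{2^{\,ck/\log^{5/2}k}},
\]
even if it only has to work for $d\le k$ and $\eps=k^{-40}$.
\end{theorem}

For these parameters, polynomial regression takes time $2^{O(k\log k)}$ and a proper hypothesis has at most $4^k$ coefficients. Exhaustive search takes time $2^{2^{O(k)}}$, so the top exponent in Theorem~\ref{thm:main} is optimal up to the logarithmic factor. To our knowledge, no earlier lower bound for this problem exceeded the running time of polynomial regression.

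Our second result decouples the accuracy from the degree and relaxes properness.

\begin{theorem}[Hardness with Relaxed Degree]\label{thm:robust}
Assume randomized ETH. There are constants $c,C>0$ with the following property. Let $\eps=d^{-C}$, and let $k=k(d)$ be computable in time $\poly(k)$ and satisfy $1/\eps\le k\le 2^{2^{cd/2}}$ for all large $d$. Then no agnostic learner for degree-$k$ PTFs on $\R^d$ under Gaussian marginals outputs a PTF of degree at most $(1+\eps)k$ and runs in time $2^{2^{cd}}$.
\end{theorem}

For example, take $k=2^{\lceil\sqrt d\rceil}$. Then $\eps=1/\mathrm{polylog}(k)$ and polynomial regression takes time $k^{O(\log^2k)}$, whereas finding a good PTF of degree $(1+\eps)k$ takes time $2^{k^{\Omega(\log k)}}$. We have not optimized the exponents in $\eps$ in either theorem.

\begin{remark}[Further Consequences]
The reduction behind Theorem~\ref{thm:main} maps a formula on $N$ variables to an explicit distribution with $d,k,1/\eps\le\mathrm{polylog}(N)$. Hence there is no proper learner with running time $2^{\poly(d,k,1/\eps)}$ unless NP has randomized quasi-polynomial-time algorithms. In particular, the proper approximation scheme of~\cite{DKK21} has no analogue for PTFs with error $(1+\gamma)\opt_k+\eps$ and running time $d^{\poly(k/\gamma)}\poly(1/\eps)$. Both theorems remain true if the learner is given a full description of $\D$, so label queries do not help.
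\end{remark}

\paragraph{Broader Context.}
The learner of~\cite{DKK21} consists of dimension reduction followed by exhaustive search. Our instances already have dimension $\poly(1/\eps)$, and they show that for PTFs the search is itself the obstacle. Our results need $k$ to grow and $\eps$ to tend to zero. They say nothing about fixed degree or fixed accuracy, or about hypotheses whose degree lies well above $k$ but below the $\widetilde O(k^2/\eps^2)$ used by regression.

\subsection{Overview of Techniques}

Since the marginal is fixed, the hard instance must be written into the labels. The main difficulty is soundness: the boundary of a PTF can have arbitrarily sharp corners, which could be used to splice together inconsistent local solutions.

\paragraph{From PTFs to Bounded Polynomials.}
Write $\vec x=(\vec w,z)$ with $z\in\R$. Our labels force $q(\vec w,\cdot)$ to change sign near each of the $k$ roots of the Chebyshev polynomial $T_k(z)$. Exhausting the degree by sign changes is a classical device~\cite{MP68}. Here it determines $q(\vec w,\cdot)$ from its roots up to the coefficient of $z^k$, and that coefficient cannot depend on $\vec w$. Consequently the displacement of a root is, to high precision, a \emph{polynomial} $f(\vec w)$. Conversely, every bounded $f$ of degree at most $k$ is realized by $q=T_k(z)-\rho f(\vec w)$. The labels near the roots then charge $f(\vec w)$ its distance to a prescribed list of values.

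\paragraph{Fitting a Polynomial to Lists.}
This is an approximate real version of polynomial reconstruction~\cite{GRS00,AK03}. We show that in $n$ variables and degree $\widetilde O(n)$ it encodes formulas of size $2^{\Omega(n)}$. We route a PCP through a Bene\v{s} network, following the use of routing networks in PCP constructions~\cite{PS94}. The signs of $n-1$ coordinates name a vertex of the network and the last coordinate names a layer. Between two layers, the list consists of one straight segment for each allowed pair of symbols. By Markov's inequality for derivatives, a polynomial cannot turn from one segment onto another where they cross. To keep the degree of the intended solution nearly linear, we read the sign of a coordinate $s_i$ at a cost proportional to $1/|s_i|$, in the spirit of variable-time search~\cite{Amb10}.

\paragraph{Relaxed Degree.}
If $q$ has spare degree, or misses a few sign changes, its leading coefficient in $z$ tells us nothing. For Theorem~\ref{thm:robust} we repeat the instance periodically at scale $\poly(n)/k$ and argue locally. We count the roots of $q$ on random lines, much as~\cite{Kan11} counts them on random circles. Near a typical point, on most nearly vertical lines through it, the only complex roots are the forced ones. After division by the exponential of an affine function, $q$ is then well approximated on these lines by a Taylor polynomial of degree $\poly(n)$, independent of $k$. This polynomial fits the lists on one period.

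\section{Preliminaries}

Vectors are in boldface. We write $\varphi$ and $\varphi_n$ for the standard Gaussian densities on $\R$ and $\R^n$, $\cP_D$ for the real polynomials of total degree at most $D$, and $\dist(v,S)=\inf_{s\in S}|v-s|$. We set $\sign(0)=1$. All implicit constants are absolute, and the parameter $n$ is assumed sufficiently large.

Randomized ETH~\cite{IP01} states that, for some $c_0>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{c_0N}$. A learner with running time $T$ reads at most $T$ bits of its examples and outputs rational coefficients. We suppress rounding: our label probabilities are piecewise elementary functions, and by anti-concentration~\cite{CW01} a PTF can be evaluated at a Gaussian point from polynomially many bits, except with negligible probability.

The Chebyshev polynomial is defined by $T_k(\cos\theta)=\cos k\theta$. Its leading coefficient is $2^{k-1}$, and its roots are $z_j=\cos((j-\frac12)\pi/k)$ for $j\in[k]$. It maps the interval $[\cos(j\pi/k),\cos((j-1)\pi/k)]$, which we call the $j$-th \emph{branch}, bijectively onto $[-1,1]$. Moreover, $|T_k'(\cos\theta)|=k|\sin k\theta|/\sin\theta\le k^2$.

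\begin{fact}[A.~Markov; see~\cite{BE95}]\label{fct:markov}
If $p$ is a univariate polynomial of degree at most $D$ and $I$ is a compact interval, then $\max_I|p'|\le(2D^2/|I|)\max_I|p|$.
\end{fact}

\begin{fact}[see, e.g., Lemma 25 of~\cite{GSLW19}]\label{fct:sign}
For $R\ge1$ and $\kappa,\eta\in(0,1/2)$, there is a polynomial $p$ of degree $O((R/\kappa)\log(1/\eta))$ such that $|p|\le1$ on $[-R,R]$ and $|p(v)-\sign(v)|\le\eta$ for $\kappa\le|v|\le R$.
\end{fact}

\section{Lower Bound for Proper Agnostic Learning}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. We first define the intermediate problem and the distributions that encode it.

\begin{definition}[Lists]
A \emph{list} is a nonempty finite union of closed intervals, possibly single points, contained in $[-1,1]$. For a list $S$, let $G_S(v)\in\{-1,0,1\}$ be the right derivative of $v\mapsto\dist(v,S)$. For lists $(S_{\vec u})_{\vec u\in[-1,1]^n}$, a density $\nu$ on $[-1,1]$ and $f:\R^n\to\R$, let
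\[
\loss_\nu(f)=\E_{\vec u\sim\nu^n}\big[\min\{1,\dist(f(\vec u),S_{\vec u})\}\big].
\]
\end{definition}

Fix $k$ and $\rho\in(0,1/20)$. For $|v|\le10$, let $z_j(v)$ be the point of the $j$-th branch at which $T_k=\rho v$. The \emph{windows} $I_j=\{z_j(v):|v|\le10\}$ are disjoint intervals. Since $z_j(v)=\cos\big(((j-\frac12)\pi\pm\arcsin(\rho v))/k\big)$, we have
\begin{equation}\label{eq:window}
|z_j(v)-z_j|\le16\rho/k.
\end{equation}

\begin{definition}[Hard Distribution]\label{def:dist}
Let $\Omega\subseteq\R^n$, let $(\bar S_{\vec w})_{\vec w\in\Omega}$ be lists, let $J\subseteq[k]$, and let $A$ be an upper bound for $|T_k'|$ on $\bigcup_{j\in J}I_j$. The distribution $\D$ draws $(\vec w,z)\in\R^n\times\R$ from the standard Gaussian, and then draws $y\in\{\pm1\}$ with
\[
\E[y\mid\vec w,z]=\frac{\varphi(1)}{\varphi(z)}\cdot\frac{|T_k'(z)|}{A}\cdot G_{\bar S_{\vec w}}\big(T_k(z)/\rho\big)
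\quad\text{if }\vec w\in\Omega\text{ and }z\in\bigcup_{j\in J}I_j,
\]
and $\E[y\mid\vec w,z]=0$ otherwise. The \emph{reference classifier} is $h_0(\vec w,z)=\sign(T_k(z)-\rho\max\bar S_{\vec w})$ for $\vec w\in\Omega$, and $h_0=1$ elsewhere.
\end{definition}

The reference classifier is not a low-degree PTF, but it is easy to evaluate. The reduction, given in Algorithm~\ref{alg:main}, compares the learner's output with it.

\begin{algorithm}[H]
\caption{Deciding 3SAT with a Proper Learner}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} A 3CNF formula $\Phi$.
\State Compute $n$ and the lists $S_{\vec u}$ of Proposition~\ref{prop:lists}, with $B=\sqrt{2\ln(4n)}$.
\State $k\gets\lceil C_1n\log^{5/2}n\rceil$, $\rho\gets k^{-20}$, $\eps\gets k^{-40}$. \Comment{$C_1$ is a large constant}
\State Let $\D$ be as in Definition~\ref{def:dist}, with $\Omega=[-B,B]^n$, $\bar S_{\vec w}=S_{\vec w/B}$, $J=[k]$, $A=k^2$.
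\State Run the learner on $\D$ to get $h\in\cC_k$. Reject if it returns no such hypothesis.
\State Estimate $\err(h)-\err(h_0)$ to within $\eps/2$. Accept if and only if the estimate is at most $3\eps$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}: Proof of Theorem~\ref{thm:main}}

The following proposition is the source of hardness for both theorems. Its proof is given in Section~\ref{ssec:lists}.

\begin{proposition}\label{prop:lists}
Given a 3CNF formula $\Phi$ on $N$ variables, one can compute an integer $n=\Theta(\log N)$ and, for any $B\in[1,n]$, define lists $(S_{\vec u})_{\vec u\in[-1,1]^n}$, each computable in time $\poly(N)$, with the following properties.
\begin{enumerate}
\item If $\Phi$ is satisfiable, then for every $\tau\in(0,1/2)$ there is a polynomial $f$ of degree $O(Bn\log n\log(n/\tau))$ such that $|f|\le1$ on $[-2,2]^n$ and $\dist(f(\vec u),S_{\vec u})\le\tau$ on $[-1,1]^n$.
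\item If $\Phi$ is unsatisfiable, then for every even density $\nu:[-1,1]\to[\beta,B]$, every $D\ge1$ and every $f\in\cP_D$, we have $\loss_\nu(f)=\Omega(\beta^2n^{-2}D^{-10})$.
\item For every $v$, the function $\vec u\mapsto G_{S_{\vec u}}(v)$ is piecewise constant with $O(n)$ pieces on every axis-parallel segment.
\end{enumerate}
\end{proposition}

We start by expressing the error of a classifier window by window. For a list $S$ and a function $g:[-10,10]\to\{\pm1\}$, define the \emph{regret}
\[
\reg_S(g)=\frac12\int_{-10}^{10}G_S(v)\big(\sign(v-\max S)-g(v)\big)\,dv.
\]
For a classifier $h$, let
\[
\Reg(h)=\frac1{|J|}\sum_{j\in J}\int_\Omega\varphi_n(\vec w)\,\reg_{\bar S_{\vec w}}\big(h(\vec w,z_j(\cdot))\big)\,d\vec w.
\]
Using $\err(h)=(1-\E[yh])/2$ and substituting $v=T_k(z)/\rho$ in each window, we get
\begin{equation}\label{eq:error}
\err(h)-\err(h_0)=\Gamma\cdot\Reg(h),\qquad\text{where }\Gamma=\varphi(1)\rho|J|/A.
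\end{equation}

\begin{fact}\label{fct:regret}
For every list $S$ and every $g$, we have $-2\le\reg_S(g)\le20$. If $g(v)=\sign(v-\lambda)$ with $|\lambda|\le10$, then $\reg_S(g)=\dist(\lambda,S)$. If $g$ is non-increasing, then $\reg_S(g)\ge7$.
\end{fact}
\begin{proof}
For $g(v)=\sign(v-\lambda)$, the regret is $\int_{\max S}^\lambda G_S(v)\,dv=\dist(\lambda,S)$. In general, the integrand (including the factor $1/2$) lies in $[-1,1]$, and for $|v|>1$ it is the indicator of $g(v)\ne\sign(v)$. This gives the range $[-2,20]$. A non-increasing $g$ differs from $\sign(v)$ on all of $(1,10]$ or on all of $[-10,-1)$, so its regret is at least $9-2$.
\end{proof}

A polynomial can achieve negative regret in a window by placing several roots there. The next lemma shows that this does not pay, because other windows are then left empty.

\begin{lemma}[Root Counting]\label{lem:roots}
Let $Q$ be a univariate polynomial of degree at most $K$, where $K\ge|J|$. For $j\in J$, let $S_j$ be a list and let $\omega_j\in[1,2]$. Call $j\in J$ \emph{regular} if $Q$ has exactly one root in $I_j$, counted with multiplicity. In that case write the root as $\zeta_j=z_j(\lambda_j)$ and set $\pen_j=\min\{1,\dist(\lambda_j,S_j)\}$. Otherwise set $\pen_j=1$. Then
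\[
\sum_{j\in J}\pen_j\le\sum_{j\in J}\omega_j\,\reg_{S_j}\big(\sign\, Q(z_j(\cdot))\big)+5(K-|J|).
\]
\end{lemma}
\begin{proof}
If $Q\equiv0$, every regret is at least $7$ and we are done. Otherwise, let $N_0$ and $N_2$ count the $j\in J$ whose windows contain no root and at least two roots, respectively. Then $(|J|-N_0-N_2)+2N_2\le K$, so $N_2\le N_0+K-|J|$. For regular $j$, the function $\sign\,Q(z_j(v))$ agrees almost everywhere with $\sign(v-\lambda_j)$ or with its negative, so its regret is at least $\pen_j$. By Fact~\ref{fct:regret}, the weighted sum of regrets is at least
\[
\sum_{j\text{ regular}}\pen_j+7N_0-4N_2=\sum_{j\in J}\pen_j+6N_0-5N_2\ge\sum_{j\in J}\pen_j-5(K-|J|).\qedhere
\]
\end{proof}

We now turn a good PTF into a polynomial that fits the lists. For the rest of this subsection, $\nu$ is the density of $g/B$, where $g\sim\normal(0,1)$ is conditioned on $|g|\le B$. For $B=\sqrt{2\ln(4n)}$ this density takes values in $[1/(11n),B]$, and $\pr[\vec w\notin\Omega]\le2ne^{-B^2/2}=1/2$.

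\begin{lemma}\label{lem:decode}
For the distribution of Algorithm~\ref{alg:main} and every $h\in\cC_k$, there is $f\in\cP_k$ with $\loss_\nu(f)\le2k\,\Reg(h)+O(\rho k^2)$.
\end{lemma}
\begin{proof}
Let $h=\sign(q)$. For each $\vec w\in\Omega$, apply Lemma~\ref{lem:roots} to $Q=q(\vec w,\cdot)$ with $K=|J|=k$, $S_j=\bar S_{\vec w}$ and $\omega_j=1$. This gives
\begin{equation}\label{eq:pen}
\E\Big[\sum_{j}\pen_j\ \Big|\ \vec w\in\Omega\Big]\le2k\,\Reg(h).
\end{equation}
Since $q$ has total degree at most $k$, its coefficient of $z^k$ is a constant $q_k$. If $q_k=0$, then for every $\vec w$ some $j$ is not regular. In that case $2k\,\Reg(h)\ge1$ and any $f$ will do. Otherwise, define
\[
f(\vec u)=-\frac{2^{k-1}}{\rho\,q_k}\,q(B\vec u,z_1).
\]
Suppose that every $j$ is regular at $\vec w=B\vec u$. Then $q(\vec w,z)=q_k\prod_j(z-\zeta_j)$, and hence
\[
\rho f(\vec u)=2^{k-1}(\zeta_1-z_1)\prod_{j\ne1}(z_1-\zeta_j),\qquad
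\rho\lambda_1=T_k(\zeta_1)=2^{k-1}(\zeta_1-z_1)\prod_{j\ne1}(\zeta_1-z_j).
\]
We have $|z_1-z_j|\ge1/k^2$ for $j\ne1$. By~\eqref{eq:window}, corresponding factors of the two products have ratio $1+O(\rho k)$. Therefore $f(\vec u)=\lambda_1+O(\rho k^2)$. It follows that
\[
\min\{1,\dist(f(\vec u),S_{\vec u})\}\le\sum_j\pen_j+O(\rho k^2).
\]
This inequality is trivial when some $j$ is not regular. Taking expectations and using~\eqref{eq:pen} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Algorithm~\ref{alg:main} we have $d=n+1\le k$ and $\Gamma=\varphi(1)k^{-21}$.

Suppose that $\Phi$ is satisfiable, and take $f$ from Proposition~\ref{prop:lists}(1) with $\tau=k^{-20}$. Its degree is $O(n\log^{5/2}n)$, which is at most $k$ if $C_1$ is large enough. Thus $h^*=\sign(T_k(z)-\rho f(\vec w/B))$ belongs to $\cC_k$. In every window, $h^*(\vec w,z_j(v))=\sign(v-f(\vec w/B))$, so $\Reg(h^*)\le\tau$ by Fact~\ref{fct:regret}. By~\eqref{eq:error}, $\opt_k\le\err(h_0)+\eps$. A successful run of the learner therefore returns $h$ with $\err(h)-\err(h_0)\le2\eps$.

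Suppose that $\Phi$ is unsatisfiable. By Proposition~\ref{prop:lists}(2), every $f\in\cP_k$ has $\loss_\nu(f)=\Omega(k^{-14})$. Since $\rho k^2=k^{-18}$, Lemma~\ref{lem:decode} gives $\Reg(h)=\Omega(k^{-15})$ for every $h\in\cC_k$. Hence $\err(h)-\err(h_0)=\Omega(k^{-36})\ge4\eps$.

The final estimate needs $O(1/\eps^2)$ samples. So a constant number of repetitions of Algorithm~\ref{alg:main} decides $\Phi$ with bounded error, in time polynomial in $N$ and the learner's running time. Finally, $k/\log^{5/2}k=O(n)=O(\log N)$. For small enough $c$, the running time in the theorem is at most $2^{\sqrt N}$, which contradicts randomized ETH.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lists}}\label{ssec:lists}

A \emph{layered instance} on $\{\pm1\}^m$ has an alphabet $\Sigma=[M]$, a number of layers $L$, a direction $i(\ell)\in[m]$ for each $\ell\in[L]$, and a nonempty relation $R_{\ell,\vec a}\subseteq\Sigma^2$ for each $\ell\in[L-1]$ and $\vec a\in\{\pm1\}^m$. An \emph{assignment} consists of maps $c_1,\dots,c_L:\{\pm1\}^m\to\Sigma$. It \emph{satisfies} the vertex $\vec a$ if
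\[
c_\ell(\vec a)=c_\ell(\vec a^{\oplus i(\ell)})\ \text{ for all }\ell\le L,\qquad
(c_\ell(\vec a),c_{\ell+1}(\vec a))\in R_{\ell,\vec a}\ \text{ for all }\ell<L.
\]
Here $\vec a^{\oplus i}$ is $\vec a$ with its $i$-th coordinate negated. We use two lemmas, both proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:layered}
A 3CNF formula $\Phi$ on $N$ variables can be mapped in time $\poly(N)$ to a layered instance with $m=\Theta(\log N)$, $L=2m-1$ and $M=O(1)$, such that the following holds. If $\Phi$ is satisfiable, some assignment satisfies every vertex. Otherwise, every assignment leaves an $\Omega(1/m)$ fraction of the vertices unsatisfied.
\end{lemma}

\begin{lemma}[Table Lookup]\label{lem:lookup}
Let $c:\{\pm1\}^m\to[0,M]$, $W\ge m$ and $\eta\in(0,1/2)$. There is a polynomial $P$ of degree $O(W\log(W/\eta))$ that maps $[-2,2]^m$ into $[0,M]$ and satisfies $|P(\vec s)-c(\sign(\vec s))|\le M\eta$ for all $\vec s\in[-1,1]^m$ with $\sum_i1/|s_i|\le W$.
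\end{lemma}

\paragraph{The Lists.}
Take the instance of Lemma~\ref{lem:layered} and let $n=m+1$. We describe $\vec u\in[-1,1]^n$ by its first $m$ coordinates $\vec s$ and by $t=(L+1)(u_n+1)/2\in[0,L+1]$. Set $\kappa=1/(40M)$ and $W=8mB\ln(8mB)$, and define
\[
\cK=\Big\{\vec s\in[-1,1]^m:\sum_i\frac1{|s_i|}\le W\Big\},\qquad
\cK_\ell=\Big\{\vec s\in[-1,1]^m:\sum_{i\ne i(\ell)}\frac1{|s_i|}\le W\Big\}\supseteq\cK.
\]
We construct lists inside $[-2M,2M]$. Dividing all lists and polynomials by $2M$ at the end changes distances and losses by at most a constant factor. There are three kinds of points.
\begin{itemize}
\item \emph{Plateau $\ell\in[L]$.} If $|t-\ell|\le\kappa$ and $\vec s\in\cK_\ell$, then $S_{\vec u}=\Sigma+[-1/8,1/8]$.
\item \emph{Ramp $\ell\in[L-1]$.} If $\ell+\kappa<t<\ell+1-\kappa$ and $\vec s\in\cK$, then
\[
S_{\vec u}=\big\{\alpha+(\alpha'-\alpha)(t-\ell):(\alpha,\alpha')\in R_{\ell,\sign(\vec s)}\big\}.
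\]
\item At all other points, $S_{\vec u}=[-2M,2M]$.
\end{itemize}
Along a coordinate $s_i$, the list changes $O(1)$ times. Along $t$ there are $O(n)$ plateaus and ramps. On a ramp, $G_{S_{\vec u}}(v)$ is determined by the relative order of $v$, the $O(1)$ list elements and their pairwise midpoints, all of which are affine in $t$. This proves property (3).

\paragraph{Completeness.}
Let $(c_\ell)$ satisfy every vertex, and let $\eta=c\tau/L^2$ for a small constant $c$. The function $c_\ell$ does not depend on coordinate $i(\ell)$. Lemma~\ref{lem:lookup}, applied to the other coordinates, gives a polynomial $P_\ell$ with values in $[0,M]$ on $[-2,2]^m$ and with $|P_\ell(\vec s)-c_\ell(\sign(\vec s))|\le M\eta$ on $\cK_\ell$. Define
\[
f_0(\vec s,t)=\frac12\sum_{\ell=1}^LP_\ell(\vec s)\big(|t-\ell+1|-2|t-\ell|+|t-\ell-1|\big).
\]
As a function of $t$, this interpolates linearly between the values $P_\ell(\vec s)$ at $t=\ell\in[L]$ and the value $0$ at all other integers. Let $p$ be the polynomial of Fact~\ref{fct:sign} with parameters $3L,\kappa,\eta$. We obtain $f$ from $f_0$ by replacing each $|v|$ with $v\,p(v)$. The degree of $f$ is $O(W\log(W/\eta))=O(Bn\log n\log(n/\tau))$.

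For $\vec u\in[-2,2]^n$, all arguments $v$ satisfy $|v|\le3L$. The error $\big|v\,p(v)-|v|\big|$ is at most $2\kappa$ if $|v|<\kappa$, and at most $3L\eta$ otherwise. Each $|t-i|$, $0\le i\le L+1$, appears in $f_0$ with coefficients of total absolute value at most $2M$. Hence
\[
|f-f_0|\le4M\kappa\cdot\mathbf 1\{\dist(t,\mathbb Z)<\kappa\}+O(L^2\eta).
\]
In particular, $|f|\le2M$ on $[-2,2]^n$. On ramp $\ell$, the value of $f$ is within $O(L^2\eta)$ of the list element given by the pair $(c_\ell(\sign(\vec s)),c_{\ell+1}(\sign(\vec s)))$. On plateau $\ell$ we have $|f_0-P_\ell|\le M\kappa$, so $f$ is within $5M\kappa+O(L^2\eta)=1/8+O(L^2\eta)$ of $c_\ell(\sign(\vec s))$. This proves property (1).

\paragraph{Soundness.}
Fix $f\in\cP_D$. A \emph{plateau segment} is a maximal segment inside a plateau $\ell$ that is parallel to the $t$-axis or to the $s_{i(\ell)}$-axis. A \emph{ramp segment} is a set $\{\vec s\}\times[\ell+\kappa,\ell+1-\kappa]$ with $\vec s\in\cK$; on it we extend the ramp lists to the two endpoints by continuity. All these segments have length $\Theta(1)$. Call a segment \emph{good} if the integral of $\min\{1,\dist(f(\vec u),S_{\vec u})\}$ along it is at most $c/D^{10}$, where $c$ is a small enough constant.

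\begin{claim}\label{clm:segments}
Along a good plateau segment, the element of $\Sigma$ nearest to $f$ is constant. For a good ramp segment, there is a pair $(\alpha,\alpha')\in R_{\ell,\sign(\vec s)}$ such that $f$ is within $1/4$ of $\alpha$ at its left endpoint and within $1/4$ of $\alpha'$ at its right endpoint.
\end{claim}
\begin{proof}
Let $\xi$ be the maximum of $\dist(f(\vec u),S_{\vec u})$ on the segment. There $|f|\le2M+\xi$, and the list elements move at speed at most $M$. By Fact~\ref{fct:markov}, the distance is $O(D^2(1+\xi))$-Lipschitz along the segment. It is thus at least $\xi/2$ on an interval of length $\Omega(\min\{1,\xi\}/D^2)$, and the integral is $\Omega(\min\{1,\xi\}^2/D^2)$. On a good segment, therefore, $\xi=O(\sqrt c/D^4)$.

On a plateau segment, $f$ stays within $1/8+\xi\le1/4$ of $\Sigma$. The first statement follows by continuity.

On a ramp segment, let $p(v)=f(\vec s,\ell+v)$ for $v\in I=[\kappa,1-\kappa]$. Two applications of Fact~\ref{fct:markov} give $|p''|=O(D^4)$ on $I$. Fix $v\in I$, and let $p_v$ be the affine function tangent to $p$ at $v$. Take $M^2+1$ points of $I$ in arithmetic progression, starting from $v$, with spacing $\eta=c^{1/4}/D^4$. At two of them, $p$ is within $\xi$ of the same line $v'\mapsto\alpha+(\alpha'-\alpha)v'$ with $(\alpha,\alpha')\in R_{\ell,\sign(\vec s)}$. At these two points, which are at least $\eta$ apart, this line differs from $p_v$ by at most $\xi+O(D^4\eta^2)$. So on all of $[0,1]$ it differs from $p_v$ by
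\[
O(\xi/\eta+D^4\eta)=O(c^{1/4})\le1/8.
\]
Thus, for every $v\in I$, the point $(p_v(0),p_v(1))$ is within $1/8$ of $R_{\ell,\sign(\vec s)}\subseteq\mathbb Z^2$ in the maximum norm. This point is continuous in $v$, so one pair $(\alpha,\alpha')$ serves for all $v$. Since $p(v)=p_v(v)$, we get $|p(v)-\alpha-(\alpha'-\alpha)v|\le1/8$ on $I$. The second statement follows because $M\kappa<1/8$.
\end{proof}

Next we check that $\nu^m(\cK)\ge1/2$. Since $\nu\le B$, the probability that some $|s_i|$ is less than $1/(8mB)$ is at most $1/4$. The sum of $1/|s_i|$ over the remaining coordinates has expectation at most $2mB\ln(8mB)=W/4$, so it exceeds $W$ with probability at most $1/4$.

Draw $\vec s\sim\nu^m$ conditioned on $\cK$, and write $s_i=a_ir_i$ with $a_i=\sign(s_i)$. Because $\nu$ is even, $\vec a$ is uniform and independent of $\vec r$. Also draw $t_0$ uniformly from $[-\kappa,\kappa]$. For fixed $(\vec r,t_0)$, define an assignment by letting $c_\ell(\vec a)$ be an element of $\Sigma$ nearest to $f(\vec s,\ell+t_0)$.

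With the vertex $\vec a$ we associate all plateau and ramp segments on the line $\{\vec s\}\times\R$ and, for each $\ell$, the plateau segment through $(\vec s,\ell+t_0)$ in direction $i(\ell)$. The latter contains the point that defines $c_\ell(\vec a^{\oplus i(\ell)})$. By Claim~\ref{clm:segments}, if all these segments are good, then $\vec a$ is satisfied.

Under $\nu^n$, the density of $t$ is at least $2\beta/(L+1)$ and the density of each $s_i$ is at least $\beta$. Conditioning on $\cK$ increases densities by a factor of at most $2$, and the plateaus are disjoint. Hence the expected sum of the integrals over the segments associated with $\vec a$ is $O(n\beta^{-2})\,\loss_\nu(f)$. The probability that $\vec a$ is unsatisfied is therefore $O(n\beta^{-2}D^{10})\,\loss_\nu(f)$. If $\Phi$ is unsatisfiable, this probability is $\Omega(1/n)$ by Lemma~\ref{lem:layered}. This proves property (2), and with it Proposition~\ref{prop:lists}.

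\section{Lower Bound with Relaxed Degree}\label{sec:robust}

In this section we prove Theorem~\ref{thm:robust}. We use the lists of Proposition~\ref{prop:lists} with $B=1$, and $\nu$ is now the uniform density on $[-1,1]$. Set
\[
d=n+1,\qquad\eps=d^{-800},\qquad k=k(d)\ge1/\eps,\qquad\delta=n^{-200},\qquad\sigma=n^5/k.
\]
Let $\Delta(x)=\frac2\pi\arcsin(\sin(\pi x/\sigma))$. This triangle wave maps each \emph{grid interval} $[(i-\frac12)\sigma,(i+\frac12)\sigma]$, $i\in\mathbb Z$, affinely onto $[-1,1]$. Define $U(\vec w)=(1+\frac1n)(\Delta(w_1),\dots,\Delta(w_n))$ and
\begin{equation}\label{eq:periodic}
\bar S_{\vec w}=S_{U(\vec w)}\ \text{ if }U(\vec w)\in[-1,1]^n,\qquad\bar S_{\vec w}=[-1,1]\ \text{ otherwise}.
\end{equation}
Each product of grid intervals contains a concentric cube, which we call a \emph{cell}, that $U$ maps affinely onto $[-1,1]^n$. The cell occupies a fraction $(1+1/n)^{-n}\ge1/e$ of the product. The reduction is given in Algorithm~\ref{alg:robust}.

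\begin{algorithm}[H]
\caption{Deciding 3SAT with a Learner of Relaxed Degree}\label{alg:robust}
\begin{algorithmic}[1]
\State \textbf{Input:} A 3CNF formula $\Phi$.
\State $\rho\gets\delta$, $J\gets\{j:\delta k\le j\le(1-\delta)k\}$, $A\gets k/\delta$, $\Gamma\gets\varphi(1)\rho|J|/A$.
\State Let $\D$ be as in Definition~\ref{def:dist}, with $\Omega=\R^n$ and the lists~\eqref{eq:periodic}.
\State Run the learner on $\D$ to get a PTF $h$ of degree at most $(1+\eps)k$. Reject if it returns none.
\State Estimate $\err(h)-\err(h_0)$ to within $\eps$. Accept if and only if the estimate is at most $7\Gamma\delta$.
\end{algorithmic}
\end{algorithm}

On the windows indexed by $J$ we have $z=\cos\theta$ with $\sin\theta\ge\delta$, so the choice of $A$ is valid. Also $|J|\ge(1-3\delta)k$, so $\Gamma=\Theta(\delta^2)$ and $\eps\le\delta^4\le\Gamma\delta$.

\subsection{Analysis of Algorithm~\ref{alg:robust}: Proof of Theorem~\ref{thm:robust}}

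The following proposition replaces Lemma~\ref{lem:decode}. Neither the degree nor the loss in its conclusion depends on $k$. We prove it in Section~\ref{ssec:local}.

\begin{proposition}\label{prop:local}
Let $K=\lfloor(1+\delta)k\rfloor$, and let $h\in\cC_K$ satisfy $\Reg(h)\le10\delta$ for the distribution of Algorithm~\ref{alg:robust}. Then there is a polynomial $f$ of degree at most $n^{17}$ with $\loss_\nu(f)=O(n^{16}\delta)$.
\end{proposition}

\begin{lemma}\label{lem:periodic}
If $\Phi$ is satisfiable, then some $h^*\in\cC_k$ has $\Reg(h^*)\le3\delta$.
\end{lemma}
\begin{proof}
We first approximate $\Delta$. The Taylor coefficients of $\frac2\pi\arcsin v$ are nonnegative and sum to $1$. So its truncation at degree $r$ is bounded by $1$ and $r$-Lipschitz on $[-1,1]$, and has error at most $|v|^r$. If $|\Delta(x)|\le n/(n+1)$, then $|\sin(\pi x/\sigma)|\le1-\Omega(1/n^2)$, and $r=O(n^2\log n)$ makes this error at most $n^{-300}$. On $[-n,n]$, a Taylor polynomial of degree $O(n/\sigma)$ approximates $\sin(\pi x/\sigma)$ within $2^{-n}$. We divide it by $1+2^{-n}$ and substitute it into the truncated arcsine. The result is a polynomial $\widetilde\Delta$ of degree $O(n^3\log n/\sigma)$. On $[-n,n]$ it satisfies $|\widetilde\Delta|\le1$, and $|\widetilde\Delta-\Delta|=O(n^{-300})$ wherever $|\Delta|\le n/(n+1)$.

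Take $f$ from Proposition~\ref{prop:lists}(1) with $\tau=\delta$. It has degree $O(n\log^2n)$, so by Fact~\ref{fct:markov} its partial derivatives are bounded by $n^3$ on $[-2,2]^n$. Let
\[
\bar f(\vec w)=f\big((1+\tfrac1n)\widetilde\Delta(w_1),\dots,(1+\tfrac1n)\widetilde\Delta(w_n)\big).
\]
The degree of $\bar f$ is $O(n^4\log^3n/\sigma)\le k$. On $[-n,n]^n$ we have $|\bar f|\le1$ and $\dist(\bar f(\vec w),\bar S_{\vec w})\le2\delta$. By Fact~\ref{fct:regret}, the classifier $h^*=\sign(T_k(z)-\rho\bar f(\vec w))$ has $\Reg(h^*)\le2\delta+20\pr[\|\vec w\|_\infty>n]\le3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
If $\Phi$ is satisfiable, then by Lemma~\ref{lem:periodic} and~\eqref{eq:error} a successful run of the learner returns $h$ with $\err(h)-\err(h_0)\le3\Gamma\delta+\eps\le4\Gamma\delta$.

If $\Phi$ is unsatisfiable, Proposition~\ref{prop:lists}(2) shows that every polynomial of degree at most $n^{17}$ has loss $\Omega(n^{-172})$. Since $n^{16}\delta=n^{-184}$, Proposition~\ref{prop:local} implies that every $h\in\cC_K$ has $\err(h)-\err(h_0)>10\Gamma\delta$. This covers all admissible outputs, as $\eps\le\delta$.

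So a constant number of repetitions of Algorithm~\ref{alg:robust} decides $\Phi$, in time polynomial in $N$, $k$ and the learner's running time. Since $d=O(\log N)$, for small enough $c$ all three are at most $2^{\sqrt N}$. This contradicts randomized ETH and proves the theorem with $C=800$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{ssec:local}

Let $h=\sign(q)$, where we may assume $q\not\equiv0$. Draw $\vec b\sim\normal(\vec 0,\vec I_n)$ conditioned on $\|\vec b\|_2\le n$, and independently draw $\bmu$ uniformly from $[-n^{-2},n^{-2}]^n$. Since $\|\bmu\|_2\le n^{-3/2}$, we have
\begin{equation}\label{eq:ratio}
2/3\le\varphi_n(\vec b+z\bmu)/\varphi_n(\vec b)\le4/3\qquad\text{for }|z|\le1.
\end{equation}
Let $Q(z)=q(\vec b+z\bmu,z)$, which is almost surely not the zero polynomial, and let $\vec w_j=\vec b+z_j\bmu$. We use the notation of Lemma~\ref{lem:roots} for this $Q$ and the lists $S_j=\bar S_{\vec w_j}$. We first show that most windows on the line are regular and have small penalty.

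\begin{claim}\label{clm:slanted}
It holds that $\E_{\vec b,\bmu}\big[\sum_{j\in J}\pen_j\big]=O(\delta k)$.
\end{claim}
\begin{proof}
Fix $\bmu$, and let $\psi_v(\vec w)=\varphi_n(\vec w)G_{\bar S_{\vec w}}(v)$. By Proposition~\ref{prop:lists}(3), along any coordinate the function $G_{\bar S_{\vec w}}(v)$ has $O(n)$ jumps per grid interval. So $w_i\mapsto\varphi(w_i)G_{\bar S_{\vec w}}(v)$ has total variation $O(n/\sigma)$. Translating one coordinate at a time, we get $\|\psi_v(\cdot-\vec e)-\psi_v\|_{L_1}=O(n\|\vec e\|_1/\sigma)$ for every $\vec e\in\R^n$. For $\vec e=(z_j(v)-z_j)\bmu$ this is $O(\rho)$, by~\eqref{eq:window}.

Consequently, $\Reg(h)$ changes by $O(\rho)$ if in its definition we replace $h(\vec w,z_j(v))$ with $h(\vec w+(z_j(v)-z_j)\bmu,\,z_j(v))$. After the substitution $\vec w=\vec b+z_j\bmu$ in the $j$-th term, the latter becomes $\sign\,Q(z_j(v))$. Thus
\[
\int_{\R^n}\sum_{j\in J}\varphi_n(\vec w_j)\,\reg_{S_j}\big(\sign\,Q(z_j(\cdot))\big)\,d\vec b\le O(\delta k).
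\]
Regrets are at least $-2$. So restricting the integral to $\|\vec b\|_2\le n$ increases it by at most $2k\pr_{\vec g\sim\normal(\vec 0,\vec I_n)}[\|\vec g\|_2>n-1]\le\delta k$. On this ball, the weights $\omega_j=\frac32\varphi_n(\vec w_j)/\varphi_n(\vec b)$ lie in $[1,2]$ by~\eqref{eq:ratio}. The claim follows from Lemma~\ref{lem:roots}, because $K-|J|\le4\delta k$.
\end{proof}

We regard the indices outside $J$ as not regular. Let $Z$ be the multiset of \emph{exceptional points}. It consists of all complex roots of $Q$ other than the $\zeta_i$ with $i$ regular, together with all $z_i$, $i\in[k]$, with $i$ not regular. At least $|J|-\sum_{j\in J}\pen_j$ indices are regular, so Claim~\ref{clm:slanted} gives $\E[|Z|]=O(\delta k)$.

Now draw an integer $j$ uniformly from $[k/3,k/2]$, independently of the line. Let
\[
H=n^8,\qquad z^*=\cos((j+H)\pi/k),\qquad\Lambda=z_j-z^*.
\]
Then $T_k(z^*)=\pm1$ and $T_k'(z^*)=0$. Both $z_j$ and $z^*$ are cosines of angles in $[\pi/4,3\pi/4]$, and $H/k\le\Lambda\le4H/k$. For $\theta_0\in[\pi/4,3\pi/4]$ and $\theta\in[0,\pi]$ we have $|\cos\theta-\cos\theta_0|=\Omega(|\theta-\theta_0|)$. It follows that
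\begin{equation}\label{eq:spacing}
\sum_{i\in[k]}|z_i-z^*|^{-2}=O(k^2),\qquad|z_i-z_j|=\Omega(1/k)\ \text{ for }i\ne j.
\end{equation}
We measure the effect of the exceptional points near $z^*$ by
\[
X=\sum_{\zeta\in Z}\min\big\{1,(k|\zeta-z^*|)^{-2}\big\}.
\]
The $\Omega(k)$ possible values of $z^*$ are $\Omega(1/k)$-separated, so each $\zeta$ contributes $O(1/k)$ in expectation over $j$. Together with Claim~\ref{clm:slanted}, this gives
\begin{equation}\label{eq:small}
\E[X]=O(\delta),\qquad\E[\pen_j]=O(\delta).
\end{equation}

Let $F(x)=(1-x)e^x$ be the first Weierstrass factor. For a univariate polynomial $R$ with $R(z^*)\ne0$, define
\begin{equation}\label{eq:product}
\Psi_R(z)=\frac{R(z)}{R(z^*)}\exp\Big(-(z-z^*)\frac{R'(z^*)}{R(z^*)}\Big)=\prod_{\zeta:R(\zeta)=0}F\Big(\frac{z-z^*}{\zeta-z^*}\Big),
\end{equation}
where roots are repeated according to multiplicity. Note that $\Psi_{T_k}=T_k/T_k(z^*)$. The next claim recovers the position of the root in window $j$ from the first $n^{17}$ derivatives of $Q$ at $z^*$.

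\begin{claim}\label{clm:taylor}
Suppose that $j$ is regular and $X\le1/(100H^2)$. Then $Q(z^*)\ne0$, and the Taylor polynomial $\Psi_Q^{\le D}$ of $\Psi_Q$ at $z^*$ of degree $D=n^{17}$ satisfies
\[
-T_k(z^*)\,\Psi_Q^{\le D}(z_j)/\rho=\lambda_j+O(H^2(X+\rho)).
\]
\end{claim}
\begin{proof}
The point $z^*$ lies in no window, and it is not exceptional because $X<1$. Hence $Q(z^*)\ne0$. Write
\[
F_\zeta=F\Big(\frac\Lambda{\zeta-z^*}\Big)=\frac{\zeta-z_j}{\zeta-z^*}\exp\Big(\frac\Lambda{\zeta-z^*}\Big).
\]
We evaluate~\eqref{eq:product} at $z_j$ for $R=Q$, and differentiate it at $z_j$ for $R=T_k$. Since $F(1)=0$ and $F'(1)=-e$, we obtain
\[
\Psi_Q(z_j)=\prod_{\zeta:Q(\zeta)=0}F_\zeta,\qquad\frac{T_k'(z_j)}{T_k(z^*)}=-\frac e\Lambda\prod_{i\ne j}F_{z_i}.
\]
We compare the two products in three parts.
\begin{itemize}
\item By~\eqref{eq:window}, $F_{\zeta_j}=(\zeta_j-z_j)(e/\Lambda)(1+O(\rho))$.
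\item The logarithmic derivative of $F_\zeta$ in $\zeta$ is $\Lambda^2(\zeta-z_j)^{-1}(\zeta-z^*)^{-2}$. On a window $I_i$ with $i\ne j$, this is $O(k\Lambda^2|z_i-z^*|^{-2})$, by~\eqref{eq:window} and~\eqref{eq:spacing}. So the sum of $|\log(F_{\zeta_i}/F_{z_i})|$ over regular $i\ne j$ is $O(\rho\Lambda^2k^2)=O(H^2\rho)$.
\item All remaining factors of either product are indexed by $Z$. For $\zeta\in Z$ we have $|\Lambda/(\zeta-z^*)|\le4H\sqrt X\le1/2$. Since $|\log F(x)|\le|x|^2$ for $|x|\le1/2$, we get $\sum_{\zeta\in Z}|\log F_\zeta|\le16H^2X$.
\end{itemize}
Therefore
\[
-T_k(z^*)\Psi_Q(z_j)=(\zeta_j-z_j)\,T_k'(z_j)\,\big(1+O(H^2(X+\rho))\big).
\]
We have $|T_k'(z_j)|\ge k$, and $|T_k''|=O(k^2)$ on $I_j$. So $\rho\lambda_j=T_k(\zeta_j)=(\zeta_j-z_j)T_k'(z_j)(1+O(\rho))$. As $|\lambda_j|\le10$, this proves the claimed estimate with $\Psi_Q$ in place of $\Psi_Q^{\le D}$.

It remains to truncate. For complex $x$ we have $|1-x|^2\le\exp(|x|^2-2\,\mathrm{Re}\,x)$, and so $|F(x)|\le\exp(|x|^2/2)$. By~\eqref{eq:window}, \eqref{eq:spacing} and $X<1$, the roots of $Q$ satisfy $\sum_\zeta|\zeta-z^*|^{-2}=O(k^2)$. Hence $|\Psi_Q|\le e^{O(H^2)}$ on the complex disc $|z-z^*|\le2\Lambda$. Cauchy's estimates now give
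\[
|\Psi_Q(z_j)-\Psi_Q^{\le D}(z_j)|\le2^{-D}e^{O(n^{16})}\le\rho^2.\qedhere
\]
\end{proof}

The Taylor polynomials of all lines through a common point fit together. Let $\vec p=\vec b+z^*\bmu$ and $\vec x^*=(\vec p,z^*)$. If $q(\vec x^*)\ne0$, let $\Psi^{\le D}$ be the degree-$D$ Taylor polynomial at $\vec x^*$ of the multivariate function
\[
\Psi(\vec x)=\frac{q(\vec x)}{q(\vec x^*)}\exp\Big(-\frac{(\vec x-\vec x^*)\cdot\nabla q(\vec x^*)}{q(\vec x^*)}\Big),
\]
and set $f_{j,\vec p}(\vec w)=-T_k(z^*)\Psi^{\le D}(\vec w,z_j)/\rho$. If $q(\vec x^*)=0$, set $f_{j,\vec p}=0$. This is a polynomial of degree at most $D$ that is determined by $(j,\vec p)$ and does not depend on the slope $\bmu$. The restriction of $\Psi^{\le D}$ to our line is $\Psi_Q^{\le D}$. So Claim~\ref{clm:taylor} gives
\[
\min\{1,\dist(f_{j,\vec p}(\vec w_j),\bar S_{\vec w_j})\}\le\pen_j+O(H^2(X+\rho)).
\]
With a large enough implicit constant, this also holds when a hypothesis of the claim fails. By~\eqref{eq:small}, the left-hand side has expectation $O(H^2\delta)$.

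For fixed $j$, change variables from $(\vec b,\bmu)$ to $(\vec p,\bmu)$. By~\eqref{eq:ratio}, on the set $\|\vec p\|_2\le n-1$ the joint density is at least $\frac34\varphi_n(\vec p)$ times the uniform density of $\bmu$. This set has Gaussian measure at least $1/2$. Hence there is a fixed pair $(j,\vec p)$ such that
\[
\E_{\bmu}\big[\min\{1,\dist(f_{j,\vec p}(\vec p+\Lambda\bmu),\bar S_{\vec p+\Lambda\bmu})\}\big]=O(H^2\delta)
\]
for uniform $\bmu$. The point $\vec p+\Lambda\bmu$ is uniform on a cube of side $2\Lambda/n^2\ge2n\sigma$. The cells contained in this cube fill at least a fraction $(1-1/n)^n/e=\Omega(1)$ of it. So the average over one of these cells is also $O(H^2\delta)$. Composing $f_{j,\vec p}$ with the affine inverse of $U$ on that cell gives $f\in\cP_D$ with $\loss_\nu(f)=O(n^{16}\delta)$. This proves Proposition~\ref{prop:local}.

\appendix

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:main}

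\subsection{Proof of Lemma~\ref{lem:layered}}

We use a bounded-occurrence form of the PCP theorem and the rearrangeability of the Bene\v{s} network.

\begin{fact}[Proposition 2.1.2 of~\cite{Fei98}]\label{fct:pcp}
There is a polynomial-time reduction from 3SAT to 3CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. It preserves satisfiability, and it maps unsatisfiable formulas to formulas in which every assignment violates an $\Omega(1)$ fraction of the clauses.
\end{fact}

\begin{fact}[\cite{Ben65,Wak68}]\label{fct:benes}
Let $L=2m-1$ and $i(\ell)=\min\{\ell,2m-\ell\}$. Every permutation of $\{\pm1\}^m$ can be written, in time $2^{O(m)}$, as $\pi_1\circ\dots\circ\pi_L$, where $\pi_\ell$ is a permutation that changes only coordinate $i(\ell)$.
\end{fact}

Apply Fact~\ref{fct:pcp} and form the clause--variable incidence graph. A variable is labeled by a truth value and a clause by one of its seven satisfying assignments, so labels come from a set $\Sigma_0$ of size seven. Each edge requires its two labels to be consistent. After taking disjoint copies if necessary, and at most doubling the vertex set with isolated vertices, we may identify the vertices with $\{\pm1\}^m$, where $m=\Theta(\log N)$. If $\Phi$ is unsatisfiable, every labeling leaves an $\Omega(1)$ fraction of the vertices incident to a violated edge.

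Partition the edges into $O(1)$ matchings, and view these as involutions $\pi^2,\dots,\pi^g$ of $\{\pm1\}^m$. Let $\pi^1$ be the identity. Factor each $\pi^r=\pi^r_1\circ\dots\circ\pi^r_L$ by Fact~\ref{fct:benes}. Call a tuple $b\in\Sigma_0^g$ \emph{valid at $\vec a$} if $(b_1,b_r)$ satisfies the edge $\{\vec a,\pi^r(\vec a)\}$ whenever $\pi^r(\vec a)\ne\vec a$. A valid tuple exists at every vertex, because each clause has three distinct variables.

The alphabet consists of the pairs $\alpha=(\alpha^{+1},\alpha^{-1})\in(\Sigma_0^g)^2$. Define two tuples in $\Sigma_0^g$ by
\[
\mathrm{in}_{\ell,\vec a}(\alpha)=\alpha^{a_{i(\ell)}},\qquad
\mathrm{out}_{\ell,\vec a}(\alpha)_r=\mathrm{in}_{\ell,\pi^r_\ell(\vec a)}(\alpha)_r.
\]
The relation $R_{\ell,\vec a}$ consists of the pairs $(\alpha,\alpha')$ with $\mathrm{out}_{\ell,\vec a}(\alpha)=\mathrm{in}_{\ell+1,\vec a}(\alpha')$, subject to two boundary conditions. For $\ell=1$, the tuple $\mathrm{in}_{1,\vec a}(\alpha)$ must be constant. For $\ell=L-1$, the tuple $\mathrm{out}_{L,\vec a}(\alpha')$ must be valid at $\vec a$. Taking $\alpha=\alpha'=(b,b)$ for a constant or valid $b$ shows that every relation is nonempty.

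Suppose that a labeling $\chi$ satisfies all edges. Put $X_\ell(\vec a)_r=\chi(\pi^r_1\circ\dots\circ\pi^r_\ell(\vec a))$ for $0\le\ell\le L$. Let $c_\ell(\vec a)$ be the pair of values of $X_{\ell-1}$ at the two points obtained from $\vec a$ by setting coordinate $i(\ell)$ to $+1$ and to $-1$. Then $c_\ell$ does not depend on this coordinate, $\mathrm{in}_{\ell,\vec a}(c_\ell(\vec a))=X_{\ell-1}(\vec a)$, and $\mathrm{out}_{\ell,\vec a}(c_\ell(\vec a))=X_\ell(\vec a)$. So every vertex is satisfied.

Conversely, let $(c_\ell)$ leave a fraction $\theta$ of the vertices unsatisfied, and define $\chi(\vec a)=\mathrm{in}_{1,\vec a}(c_1(\vec a))_1$. For a vertex $\vec a$ and $r\in[g]$, consider the path given by $\vec a_L=\vec a$ and $\vec a_{\ell-1}=\pi^r_\ell(\vec a_\ell)$. It ends at $\vec a_0=\pi^r(\vec a)$. If all its vertices are satisfied, then $c_\ell(\vec a_\ell)=c_\ell(\vec a_{\ell-1})$, and so
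\[
\mathrm{out}_{\ell,\vec a_\ell}(c_\ell(\vec a_\ell))_r=\mathrm{in}_{\ell,\vec a_{\ell-1}}(c_\ell(\vec a_{\ell-1}))_r.
\]
The right-hand side equals $\mathrm{out}_{\ell-1,\vec a_{\ell-1}}(c_{\ell-1}(\vec a_{\ell-1}))_r$ for $\ell>1$, and equals $\chi(\vec a_0)$ for $\ell=1$. Hence $\mathrm{out}_{L,\vec a}(c_L(\vec a))_r=\chi(\pi^r(\vec a))$. If all $g$ paths consist of satisfied vertices, then validity implies that $\chi$ satisfies every edge at $\vec a$. For uniform $\vec a$, each vertex of each path is uniform, so this fails with probability at most $g(L+1)\theta$. If $\Phi$ is unsatisfiable, we conclude that $\theta=\Omega(1/m)$. \qed

\subsection{Proof of Lemma~\ref{lem:lookup}}

Let $\eta'=\eta/(4W)$. For each integer $r\ge1$, shifting and rescaling the polynomial of Fact~\ref{fct:sign} gives a polynomial $p_r:[-2,2]\to[0,1]$ of degree $O(2^r\log(1/\eta'))$, with $p_r\le\eta'$ on $[-2,0]$ and $p_r\ge1-\eta'$ on $[2^{-r},2]$.

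A \emph{test of level $r$} on coordinate $i$ answers $+1$ with probability $p_r(s_i)$, answers $-1$ with probability $(1-p_r(s_i))p_r(-s_i)$, and otherwise abstains. Its \emph{cost} is $2^r$. Consider the following randomized procedure. For each $i$ in turn, run independent tests of levels $1,2,\dots$ until one of them answers. If the next test would bring the total cost above $4W$, stop and output $0$. If all coordinates receive answers, output the value of $c$ on these answers.

Let $P(\vec s)$ be the expected output. The procedure is a finite decision tree, and the probability of each leaf is a product of polynomials whose degrees sum to $O(W\log(1/\eta'))$. So $P$ is a polynomial of this degree, and it takes values in $[0,M]$ on $[-2,2]^m$.

Now let $\vec s\in[-1,1]^m$ satisfy $\sum_i1/|s_i|\le W$. Say that a test \emph{errs} if it gives the wrong sign, or if it abstains although $|s_i|\ge2^{-r}$. Each test errs with probability at most $2\eta'$, and at most $2W$ tests are run. So with probability at least $1-\eta$ no test errs. In that case, coordinate $i$ is answered no later than the first level $r$ with $2^{-r}\le|s_i|$, at a total cost of at most $2^{r+1}\le4/|s_i|$. The budget is then never exceeded, and the output is $c(\sign(\vec s))$. Hence $|P(\vec s)-c(\sign(\vec s))|\le M\eta$. \qed

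\end{document}
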